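# How Many Decisions Can Malicious Noise Change? Optimal Bounds for Fairness Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Okoroafor, Saha and Stangl showed that, with randomized classifiers, malicious noise of rate $\alpha$ costs only $\Theta(\alpha)$ accuracy under Demographic Parity and $\Theta(\sqrt\alpha)$ under Equal Opportunity. But accuracy is a net quantity. An adversary who barely changes it can still reverse a constant fraction of the decisions, and so choose who bears the errors.

We determine how far this can be prevented. For every class of finite VC dimension, any number of groups and either constraint, we give a learner whose excess error and fraction of changed decisions are both $O(\sqrt\alpha)$. The bound does not depend on the dimension or the group sizes, and it is optimal even without a fairness constraint. Mixtures of hypotheses cannot do better than $\alpha^{1/3}$. Our sample size is linear in the dimension but exponential in a power of $1/\alpha$, and we prove that no polynomial sample size attains the optimal rate.

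The main tool is a predictor that decouples any VC class of overlapping groups. On each group, its predictions move in $L_1$ by at most the corruption inside that group, plus $\eta$. For this guarantee, $d\cdot 2^{\Theta(1/\eta)}$ examples are necessary and sufficient.

## 1 Introduction

A fairness constraint ties the treatment of one group to the data of another, which gives leverage to anyone who can corrupt that data. Konstantinov and Lampert (2022) showed that proper learners are very vulnerable when a group is small. Blum et al. (2024) then showed that mixing a hypothesis with coin flips largely removes the loss in accuracy, for Demographic Parity and for Equal Opportunity.

Their guarantee bounds the total number of errors, but it lets the adversary decide where the errors fall. Consider two groups with perfectly predictable labels. Group $A$ has mass $\frac12+\frac\alpha4$ and two thirds of it is qualified. One third of group $B$ is qualified. The most accurate classifier satisfying Demographic Parity accepts two thirds of each group and makes no errors on $A$. Now replace an $\alpha$ fraction of the data by correctly labeled members of $B$. The best common acceptance rate drops to one third. Overall error rises by only $\alpha/6$, yet a third of all decisions change and half of the qualified members of $A$ are rejected.

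We therefore study the adversary's *influence*, the fraction of test decisions that the corruption changes. A bound on influence protects every subpopulation at once, including those defined by attributes that nobody recorded. Our question is:

> *How small can an accurate and fair learner make the influence of malicious noise? Must the answer get worse as the hypothesis class grows?*

A learner that can estimate $\Pr[y=1\mid x]$ separately at every point can keep corruption local. A learner that has to generalize cannot do this, because each training example must affect predictions elsewhere. Known stable learners for VC dimension $d$ give excess error and influence $\widetilde O(\sqrt{d\alpha})$, without fairness constraints. This bound is vacuous once $d\ge1/\alpha$.

### 1.1 Our Contributions

1. For Demographic Parity and Equal Opportunity, excess error and influence can both be $O(\sqrt\alpha)$, with no dependence on $d$ or on the number or sizes of the groups (Theorem 1).
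2. No learner does better, even without a constraint (Theorem 2). In this sense neither constraint amplifies the adversary's power.
3. Mixing hypotheses and coin flips is not enough. Such classifiers cannot beat $\alpha^{1/3}$, and for Demographic Parity this is their exact rate (Theorem 3).
4. Every learner with polynomial sample complexity misses the rate $\sqrt\alpha$ by a polynomial factor (Theorem 4).
5. Any VC class of overlapping groups can be decoupled, so that corrupting the data outside a group has almost no effect inside it. We determine the sample complexity up to the constant in the exponent (Theorems 5 and 6).

## 2 Related Work

Malicious noise goes back to Valiant (1985) and Kearns and Li (1993). Randomized hypotheses reduce the error it causes (Cesa-Bianchi et al., 1999; Blanc, 2026). Its interaction with fairness is studied by Konstantinov and Lampert (2022), Celis et al. (2021) and Blum et al. (2024), and for Bayes optimal classifiers by Agarwal et al. (2025). These works bound accuracy and the fairness statistics of named groups. We use the coin-flip repair of Blum et al. in Lemma 11.

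The closest work to Theorem 5 is the multigroup robustness of Hu et al. (2024). They observe that a few corrupted labels can flip the output of empirical risk minimization. Using multiaccuracy (Hébert-Johnson et al., 2018), they bound the change in the *mean* prediction on a group by the corruption in that group. Theorem 5 moves the absolute value inside the expectation, so that gains to some members cannot cancel losses to others.

### 2.1 Stability Discussion

Influence is a form of prediction stability. Dagan and Feldman (2020), following Dwork and Feldman (2018), construct learners that are stable at every test point. These give the bound $\widetilde O(\sqrt{d\alpha})$. Chornomaz et al. (2025) show that $\widetilde\Theta(\sqrt{d\alpha})$ is the optimal excess error when the adversary knows the test point. Our adversary produces one corrupted sample for the whole population.

Strongly convex regularization is the other standard source of stability (Bousquet and Elisseeff, 2002; Huang and Vishnoi, 2019). It gives the dimension-free rate $\alpha^{1/3}$ recorded in Theorem 3.

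Our predictor uses the fact that the loss cannot fall much at every doubling of model complexity. This idea comes from regularity lemmas. Dwork and Tankala (2025) use it to construct supersimulators, and Eaton et al. (2026) relate flat learning curves to agreement between independently trained models. We average over all complexity scales and obtain an $L_1$ bound between different datasets, with coefficient one on the corruption.

## 3 Preliminaries

Examples $(x,y)\in\mathcal X\times\{0,1\}$ are drawn from a distribution $\mathcal D$. We take $\mathcal X$ countable to avoid measurability questions. It is partitioned into $k$ groups with indicators $\mathbf 1_z$. We identify a sample with its empirical distribution, and write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

A randomized classifier is a function $h:\mathcal X\to[0,1]$ giving the probability of acceptance. Its error on a distribution $\nu$ is
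$$\operatorname{err}_\nu(h)=\mathbb E_\nu|h-y|=\mathbb E_\nu[y+h-2yh].$$

The base class $\mathcal H$ has VC dimension $d\ge1$. Let $\mathcal M$ be the set of *mixtures*: classifiers whose restriction to each group is a convex combination of members of $\mathcal H$ and the constants $0$ and $1$. It contains the group-aware $(P,Q)$-randomized expansion of Blum et al.

### 3.1 Fairness Notions

Let $w=1$ for Demographic Parity and $w=y$ for Equal Opportunity (Hardt et al., 2016). A classifier is *fair on $\nu$ at level $\theta$* if
$$\mathbb E_\nu[\mathbf 1_z\,w\,(h-\theta)]=0\quad\text{for every group }z.$$
It is *fair* if this holds for some $\theta\in[0,1]$. Unconstrained learning is Demographic Parity with $k=1$. Our benchmark is
$$\mathrm{OPT}=\inf\{\operatorname{err}_{\mathcal D}(h):h\in\mathcal M\text{ is fair on }\mathcal D\}.$$
For Equal Opportunity we assume, as Blum et al. do, that at least a $1/c$ fraction of each group is positive under $\mathcal D$. The letter $C$ and the $O(\cdot)$ notation hide constants that depend at most on $c$.

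### 3.2 Adversary Model

A clean sample $S\sim\mathcal D^n$ is drawn. An *$\alpha$-corruption* is any sample $S'$ that differs from $S$ in at most $\alpha n$ positions. Our upper bounds hold for all $\alpha$-corruptions simultaneously.

The lower bounds of Section 4 need only *oblivious malicious noise*. Here each example is replaced independently, with probability $\alpha$, by a draw from a fixed distribution.

### 3.3 Core Learning Problem

Suppose an individual receives a uniform number in $[0,1]$ and is accepted when it is below $h(x)$. Then $h$ and $h'$ treat that individual differently with probability $|h(x)-h'(x)|$. The *influence* of the corruption on a learner $\mathcal A$ is therefore
$$\mathbb E_{\mathcal D}\,|\mathcal A(S)-\mathcal A(S')|.$$
If it is at most $\beta$, then the error rate and acceptance rate of any subpopulation of mass $r$ change by at most $\beta/r$.

**Definition.** A learner is *$(\varepsilon,\beta)$-robust* if its output is always fair on its input sample and, for every $\mathcal D$, the following holds with probability at least $1-\delta$ over $S$. Every $\alpha$-corruption $S'$ has influence at most $\beta$ and satisfies $\operatorname{err}_{\mathcal D}(\mathcal A(S'))\le\mathrm{OPT}+\varepsilon$.

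Our lower bounds apply to a weaker requirement. A learner is *weakly $(\varepsilon,\beta)$-robust* if, whenever at least a quarter of each group is positive, its expected error with clean data is at most $\mathrm{OPT}+\varepsilon$, and oblivious malicious noise has expected influence at most $\beta$. Such a learner may use internal randomness and need not be fair.

## 4 Main Results: Demographic Parity and Equal Opportunity

### 4.1 The Optimal Rate

**Theorem 1 (Upper Bound).** *For either constraint, every $\mathcal H$ and every $0<\alpha\le1/4$, there is an $(O(\sqrt\alpha),O(\sqrt\alpha))$-robust learner for all sample sizes*
$$n\ge 2^{C\alpha^{-3/2}}\big(kd+\log(1/\delta)\big).$$
*On the same event, its output $\hat h$ and the level $\hat\theta$ at which it is fair satisfy $\sum_z|\mathbb E_{\mathcal D}[\mathbf 1_zw(\hat h-\hat\theta)]|=O(\alpha)$.*

The learner first decides *how many* people to accept in each group. This is a one-dimensional choice, which we make by averaging over nearly optimal levels $\theta$. It then decides *whom* to accept, by applying a soft threshold of width $\sqrt\alpha$ to the score of Section 5. Corruption moves that score by $O(\alpha)$, so it moves the decisions by $O(\sqrt\alpha)$. The proof is in Appendix B.

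**Theorem 2 (Lower Bound).** *Let $\alpha\le\varepsilon\le1/8$. For either constraint and any $k\ge1$, a weakly $(\varepsilon,\beta)$-robust learner for the two constant hypotheses has $\varepsilon\beta\ge\alpha/20$.*

This is the familiar biased-coin argument; see, for example, Chornomaz et al. (2025). Theorem 1 says that no hypothesis class, and neither constraint, is harder than a single coin.

### 4.2 Mixtures

**Theorem 3 (Mixtures).**

(a) *Let $\alpha\le\varepsilon\le1/36$. There is a class of halfspaces for which, under either constraint and for any $k$, every weakly $(\varepsilon,\beta)$-robust learner with outputs in $\mathcal M$ has $\beta\ge\frac1{60}\sqrt{\alpha/\varepsilon}$.*

(b) *For Demographic Parity and every $\mathcal H$, some learner with outputs in $\mathcal M$ is $(O(\alpha^{1/3}),O(\alpha^{1/3}))$-robust with $O(\alpha^{-2/3}(kd+\log(1/\delta)))$ examples.*

A mixture may be unable to respond to a change in a small region without also changing its predictions elsewhere. Part (a) turns this into an attack.

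### 4.3 Polynomial Sample Sizes

**Theorem 4 (Lower Bound).** *For every $b\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently small $\alpha$, either constraint and any $k$. There is a class of VC dimension at most $\alpha^{-1/4}$ for which every weakly $(\varepsilon,\beta)$-robust learner with $n\le\alpha^{-b}$ and $\sqrt\alpha\le\varepsilon\le1/200$ has*
$$\varepsilon\beta\ge\alpha^{1-\gamma}.$$

So the sample size in Theorem 1 cannot be polynomial in $d$ and $1/\alpha$. The proof encodes the learner's average sensitivity to labels in a polynomial. Low influence bounds this polynomial on a complex rectangle, and a small sample makes it tiny near zero. It must then be small at a point where accuracy requires it to be large. The lower bounds of this section are proved in Appendix C.

## 5 Main Results: Decoupling Overlapping Groups

Blum et al. obtain their guarantee for calibration by treating each group separately. That option is not available for overlapping groups. We show that its main benefit can still be obtained.

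For a group $g:\mathcal X\to\{0,1\}$ and two samples of size $n$, define the *corruption inside $g$* as $\Delta_g(S,S')=\frac1n\sum_i c_i$. Here $c_i=0$ if example $i$ is unchanged, $c_i=g(x_i)$ if only its label is changed, and $c_i=g(x_i)+g(x_i')$ otherwise.

**Theorem 5 (Upper Bound).** *Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and contain the constant $1$, and let $0<\eta\le1$. There is a deterministic map from samples $S$ to scores $F_S:\mathcal X\to[0,1]$ such that, if $n\ge2^{C/\eta}(d+\log(1/\delta))$, then with probability at least $1-\delta$ the following hold for all $g\in\mathcal G$.*

1. *For every sample $S'$ of size $n$,*
$$\mathbb E_{\mathcal D}\big[g\,|F_S-F_{S'}|\big]\le\Delta_g(S,S')+\eta.$$
2. $|\mathbb E_{\mathcal D}[g\,(y-F_S)]|\le\eta$.
3. *For all $h\in\mathcal G$ and $\varepsilon\in(0,1]$, the classifier $R=\operatorname{clip}(\frac12+(F_S-\frac12)/\varepsilon)$ satisfies*
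$$\mathbb E_{\mathcal D}[g\,|R-y|]\le\mathbb E_{\mathcal D}[g\,|h-y|]+\varepsilon\,\mathbb E_{\mathcal D}[g]+\eta/\varepsilon.$$

The class $\mathcal G$ can hold both groups and hypotheses. Part 1 places no limit on the corruption outside $g$. With $g=1$, it says that flipping an $\alpha$ fraction of the labels moves the score by at most $\alpha+\eta$.

To build the score, we train ReLU networks on the features $\mathcal G$ with regularization strengths $2^{-1},\dots,2^{-J}$, and average their outputs. The smoothed sign of the difference between a clean and a corrupted model is itself a network. It can therefore be used in the optimality conditions of both models. The resulting errors sum to a constant over all $J$ scales, so they contribute only $O(1/J)$ to the average.

**Theorem 6 (Lower Bound).** *Let $\delta=\eta\le1/32$ and $d\ge1$. There is a class of VC dimension at most $d+\log_2(1/\eta)$ for which parts 1 and 2 of Theorem 5 require $n\ge d\cdot2^{\lfloor1/(32\eta)\rfloor-1}$.*

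Both proofs are in Appendix A.

## 6 Discussion

Measured by accuracy alone, Demographic Parity is more robust than Equal Opportunity. Once changed decisions are counted too, both have rate $\sqrt\alpha$, as does unconstrained learning. Equalized Odds remains at $\Omega(1)$, by the accuracy lower bound of Blum et al.

Our results are statistical, and we make no claim about running time. The learner of Theorem 1 needs an upper bound on $\alpha$. Its sample size is exponential, while Theorem 4 rules out only polynomial sizes. For Demographic Parity, we do not know whether polynomially many examples allow any exponent strictly between $1/3$ and $1/2$.

## Appendix A. Decoupling Proofs

### A.1 A Complexity Norm

We use a weighted path norm (compare Neyshabur et al., 2015). An *expression* is built from members of $\mathcal G$ by finitely many linear combinations and applications of $u\mapsto u_+=\max\{u,0\}$. Its cost is defined by
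$$\operatorname{cost}(g)=1,\qquad \operatorname{cost}\Big(\sum_i a_iu_i\Big)=\sum_i|a_i|\operatorname{cost}(u_i),\qquad \operatorname{cost}(u_+)=4\operatorname{cost}(u).$$
Let $\mathcal N$ be the space of functions that have an expression. Let $\|u\|$ be the infimum of the costs of the expressions for $u$. This is a norm, and $\|u\|\ge\sup|u|$. For $g\in\mathcal G$ and $|s|\le1$,
$$\|\operatorname{clip}(u)\|\le8\|u\|+4,\qquad \big\||u|\big\|\le8\|u\|,\qquad \|gs\|\le8(\|s\|+2).\tag{1}$$
These follow from $\operatorname{clip}(u)=u_+-(u-1)_+$, from $|u|=u_++(-u)_+$, and from $gs=(s+g-1)_+-(-s+g-1)_+$.

**Lemma 7.** *Let $\zeta=C\sqrt{(\operatorname{VC}(\mathcal G)+\log(1/\delta))/n}$. With probability at least $1-\delta$, every $u\in\mathcal N$ satisfies*
$$|\mathbb E_S[u]-\mathbb E_{\mathcal D}[u]|\le\zeta\|u\|,\qquad|\mathbb E_S[yu]-\mathbb E_{\mathcal D}[yu]|\le\zeta\|u\|.$$

*Proof.* Write $\mathfrak R(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}|\frac1n\sum_i\sigma_iu(x_i)|$, with uniform signs $\sigma_i$. The contraction principle says that applying 1-Lipschitz maps that fix $0$ to the coordinates at most doubles $\mathfrak R$ (Ledoux and Talagrand, 1991, Theorem 4.12).

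Let $\mathcal U_m$ contain the functions with an expression of cost at most $1$ and at most $m$ nested applications of $(\cdot)_+$. By positive homogeneity, each member of $\mathcal U_{m+1}$ is an absolutely convex combination of members of $\mathcal G$ and functions $v_+/4$ with $v\in\mathcal U_m$. Hence
$$\mathfrak R(\mathcal U_{m+1})\le\mathfrak R(\mathcal G)+\tfrac12\mathfrak R(\mathcal U_m).$$
So $\mathfrak R(\bigcup_m\mathcal U_m)\le2\mathfrak R(\mathcal G)\le C\sqrt{\operatorname{VC}(\mathcal G)/n}$, by the standard bound for VC classes. Multiplying by $y$ is another contraction. Symmetrization, McDiarmid's inequality and scaling finish the proof. ∎

### A.2 The Score

Define
$$\ell(t,y)=\int_0^t\operatorname{clip}(s)\,ds-yt+y/2.$$
This loss is nonnegative, its derivative in $t$ is $\operatorname{clip}(t)-y$, and $\ell(0,y)\le1/2$. Let $\|u\|_S$ be the infimum of $\|v\|$ over all $v$ that agree with $u$ on the sample points. For $l\ge1$, let $u_l$ minimize
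$$\mathbb E_S[\ell(u(x),y)]+2^{-l}\|u\|_S\tag{2}$$
over $\mathcal N$. A minimizer exists, since (2) is a continuous coercive function of the values of $u$ on the sample, and these form a finite-dimensional space. Choose one with $\|u_l\|\le2\|u_l\|_S$. For a parameter $J$, put
$$f_l=\operatorname{clip}(u_l),\qquad F=F_S=\frac1J\sum_{l=1}^Jf_l,\qquad B_l=\sum_{j=1}^l(\|f_j\|+1).$$
Primes will denote the same objects for $S'$. The next three statements hold for arbitrary samples.

**Lemma 8.** *For every $s\in\mathcal N$,*
$$|\mathbb E_S[(y-f_l)s]|\le2^{-l}\|s\|,\qquad\text{and}\qquad\sum_{l\ge1}2^{-l}B_l\le42.$$
*In particular, $|\mathbb E_S[(y-F)s]|\le\|s\|/J$ and $\|F\|\le42\cdot2^J$.*

*Proof.* For the first inequality, compare $u_l$ with $u_l\pm ts$ in (2) and let $t\downarrow0$.

For the second, let $m_l\in[0,1/2]$ be the minimum of (2). Using $u_l$ at scale $l+1$ gives $m_l-m_{l+1}\ge2^{-l-1}\|u_l\|_S$. Summing gives $\sum_l2^{-l}\|u_l\|\le2$. By (1), $\sum_l2^{-l}(\|f_l\|+1)\le21$. Exchanging the order of summation gives the bound $42$. ∎

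**Proposition 9 (Scores after corruption).** *For all $g\in\mathcal G$,*
$$\mathbb E_S[g\,|F-F'|]\le\Delta_g(S,S')+C/J.$$

*Proof.* Let $\Lambda(t)=t^2/2$ for $|t|\le1$ and $\Lambda(t)=|t|-1/2$ otherwise. This function is convex, with derivative $\dot\Lambda(t)=(t+1)_+-(t-1)_+-1\in[-1,1]$. Put
$$Z_l=\sum_{j\le l}(f_j-f_j'),\qquad s_l=g\,\dot\Lambda(Z_l).$$
Then $|s_l|\le g$ and $\|s_l\|\le C(B_l+B_l')$. By convexity,
$$g\Lambda(Z_l)-g\Lambda(Z_{l-1})\le s_l(f_l-f_l').$$
Split the mean of the right side as
$$\mathbb E_S[s_l(f_l-y)]+\mathbb E_{S'}[s_l(y-f_l')]+(\mathbb E_S-\mathbb E_{S'})[s_l(y-f_l')].$$
By Lemma 8, each of the first two terms is at most $2^{-l}\|s_l\|$. The third is at most $\Delta_g$. Indeed, a label change contributes at most $g(x_i)/n$, and any other change contributes at most $(g(x_i)+g(x_i'))/n$.

Summing over $l\le J$ and using Lemma 8 again gives
$$\mathbb E_S[g\Lambda(Z_J)]\le J\Delta_g+C\sum_l2^{-l}(B_l+B_l')\le J\Delta_g+C.$$
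Finally, $\Lambda(Z_J)\ge J|F-F'|-1/2$. ∎

An average of calibrated scores need not be calibrated, but a one-sided version survives, and it is enough for thresholding. The argument is modeled on the fact that running averages of a martingale increase in convex order (Hirsch et al., 2011).

**Proposition 10 (Thresholding).** *Let $g\in\mathcal G$, let $0<\varepsilon\le1$, and let $t\in\mathcal N$ satisfy $\|t\|\le3$. Then*
$$\mathbb E_S\big[(y-F)\,g\operatorname{clip}((F-t)/\varepsilon)\big]\ge-\frac C{\varepsilon J}.$$

*Proof.* Let $A_0=0$ and $A_l=\frac1l\sum_{j\le l}f_j$, and let $\phi_l=g\operatorname{clip}((A_l-t)/\varepsilon)$. By (1), $l\|\phi_l\|\le CB_l/\varepsilon$. Since $l(f_l-A_l)=(l-1)(f_l-A_{l-1})$, we have the identity
$$\begin{aligned}&l(y-A_l)\phi_l-(l-1)(y-A_{l-1})\phi_{l-1}\\&\quad=(y-f_l)\big(l\phi_l-(l-1)\phi_{l-1}\big)+(l-1)(f_l-A_{l-1})(\phi_l-\phi_{l-1}).\end{aligned}$$
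The last term is nonnegative, because $A_l-A_{l-1}=(f_l-A_{l-1})/l$ and $\operatorname{clip}$ is nondecreasing. By Lemma 8, the other term on the right has mean at least $-C2^{-l}B_l/\varepsilon$. Summing over $l\le J$ gives $J\,\mathbb E_S[(y-F)\phi_J]\ge-C/\varepsilon$. ∎

### A.3 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* We first prove all three parts on $S$, with $C/J$ in place of $\eta$. Part 1 is Proposition 9, and part 2 follows from Lemma 8. For part 3,
$$|R-y|-|h-y|=(1-2F)(R-h)-2(y-F)R+2(y-F)h.$$
The first term is at most $\varepsilon$ where $|F-\frac12|\le\varepsilon/2$, and is nonpositive elsewhere. Multiply by $g$ and take means. Proposition 10, with $t=(1-\varepsilon)/2$, bounds the second term by $C/(\varepsilon J)$. Lemma 8 bounds the third by $C/J$.

By (1) and Lemma 8, the functions of $x$ in parts 1 and 2 have norm at most $C2^J$, for every $S'$. Those in part 3 have norm at most $C2^J/\varepsilon$. Take $J=\lceil C/\eta\rceil$, and take $n$ large enough that $C2^J\zeta\le\eta/2$. Lemma 7 then transfers the bounds to $\mathcal D$. ∎

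*Proof of Theorem 6.* Let $m=\lfloor1/(32\eta)\rfloor$, and let $x=(x_0,\dots,x_m)$ be uniform on $[d]\times\{0,1\}^m$. Let $\mathcal G$ contain all Boolean functions of $x_0$ and the $2m$ sets $\{x_j=0\}$ and $\{x_j=1\}$ for $j\ge1$. Its size is $2^d+2m$, which gives the bound on its VC dimension.

Label the points by a uniformly random Boolean function $\psi$ of $(x_0,\dots,x_j)$. Let $e_j$ be the expectation of $|F_S(x)-\psi(x)|$ over $\psi$, $S$ and $x$. For $j=0$, both $\psi$ and $1-\psi$ lie in $\mathcal G$. So part 2 gives $e_0\le2\eta+\delta=3\eta$.

Now let $\psi$ be a random function of $(x_0,\dots,x_{j+1})$. For $a\in\{0,1\}$, obtain $\psi^a$ by fixing the last argument to $a$. Each $\psi^a$ is a uniformly random function of $(x_0,\dots,x_j)$, and it agrees with $\psi$ on $g_a=\{x_{j+1}=a\}$.

Label the same sample points once by $\psi$ and once by $\psi^a$. The two samples have $\Delta_{g_a}=0$. By part 1, their expected errors on $g_a$ differ by at most $\eta+\delta$. Summing over $a$ gives $e_{j+1}\le e_j+4\eta$, and hence $e_m\le1/4$.

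For $j=m$, the label of an unseen point is a fair coin independent of the sample. So $e_m\ge\frac12(1-n/(d2^m))$, and $n\ge d2^{m-1}$. ∎

## Appendix B. Fair Learning Proofs

Let $\varepsilon=\sqrt\alpha$ and $J=\lceil\varepsilon^{-3}\rceil$. Let $\mathcal G$ contain the functions that agree on each group with some member of $\mathcal H\cup\{0,1\}$. It has VC dimension at most $k(d+2)$ and contains every union of groups. Its convex hull is $\mathcal M$, so members of $\mathcal M$ have norm at most $1$.

The sample size in Theorem 1 ensures $\zeta\le\alpha^22^{-J}$. Fix $S$ in the event of Lemma 7, and fix an $\alpha$-corruption $S'$.

### B.1 The Learner

For a distribution $\nu$, write $r_z^\nu=\mathbb E_\nu[\mathbf 1_z]$ and $P_z^\nu=\mathbb E_\nu[\mathbf 1_zy]$. Define
$$V_\nu(\theta)=\inf_h\operatorname{err}_\nu(h),\qquad a_z^\nu(\theta)=\inf_h\mathbb E_\nu[\mathbf 1_zh],$$
where $h$ ranges over the members of $\mathcal M$ that are fair on $\nu$ at level $\theta$. We use the following facts.

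- For Demographic Parity, $a_z^\nu(\theta)=\theta r_z^\nu$. For Equal Opportunity, the groups can be optimized separately, so
$$V_\nu(\theta)=\sum_za_z^\nu(\theta)+(1-2\theta)\mathbb E_\nu[y].\tag{3}$$
- The constant $\theta$ is feasible, so $a_z^\nu(\theta)\le\theta r_z^\nu$.
- Mixing feasible classifiers shows that $V_\nu$ is convex. Scaling one down shows that $a_z^\nu$ is nondecreasing and that $V_\nu(\theta-s)\le V_\nu(\theta)+2s$ for $0\le s\le\theta$. Hence $V_\nu$ is continuous on $[0,1)$.
- On a sample, $V_\nu(\theta)$ is attained, and a minimizer accepts mass exactly $a_z^\nu(\theta)$ in group $z$.

Given a sample $\nu$, the learner proceeds as follows.

1. Let $\theta_\nu=1-\bar u$, where $\bar u$ is the mean of the density proportional to $u\exp(-V_\nu(1-u)/\varepsilon)$ on $[\varepsilon,1]$. Set the quotas $a_z=a_z^\nu(\theta_\nu)$.
2. Compute the score $F=F_\nu$ of Appendix A. Let $R=\operatorname{clip}((F-t)/\varepsilon)$, where $t$ equals a constant $t_z\in[-\varepsilon,1]$ on group $z$. Choose $t_z$ so that $\mathbb E_\nu[\mathbf 1_zR]=a_z$, which is possible by continuity.
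3. For Demographic Parity, output $R$.
4. For Equal Opportunity, let $\bar\theta=(\theta_\nu-4c\varepsilon)_+$ and $T_z=\mathbb E_\nu[\mathbf 1_zyR]$. If $T_z\ge\bar\theta P_z^\nu$, output $\lambda_zR$ on group $z$, where $\lambda_z\in[0,1]$ solves $\lambda_zT_z=\bar\theta P_z^\nu$. Otherwise output the constant $\bar\theta$ on that group.

The output is exactly fair on $\nu$. Step 1 takes the mean of an exponential mechanism (McSherry and Talwar, 2007). The extra factor $u$ offsets the sensitivity of $V_\nu$ near $\theta=1$.

### B.2 How Many Are Accepted

For $\nu\in\{S,S'\}$, define
$$e_z=\sup_{h\in\mathcal M}\max\big\{|(\mathbb E_\nu-\mathbb E_{\mathcal D})[\mathbf 1_zh]|,\ |(\mathbb E_\nu-\mathbb E_{\mathcal D})[\mathbf 1_zyh]|\big\}.$$
Choose a near-maximizer for each group. Split the groups into four sets, according to which term is larger and its sign. On each set the near-maximizers combine into one member of $\mathcal M$. Hence
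$$\sum_ze_z\le4(\zeta+\alpha),\tag{4}$$
which is at most $8\alpha$.

For Equal Opportunity, call $z$ *damaged* for $\nu$ if $e_z\ge P_z^{\mathcal D}/4$. A damaged group has $r_z^{\mathcal D},r_z^\nu\le(4c+1)e_z$. Any other group has $0<r_z^\nu\le2cP_z^\nu$.

**Lemma 11 (Repair).** *For $\nu\in\{S,S'\}$ and $\theta<1$,*
$$|V_\nu(\theta)-V_{\mathcal D}(\theta)|+\sum_z|a_z^\nu(\theta)-a_z^{\mathcal D}(\theta)|\le\frac{C\alpha}{1-\theta}.$$

*Proof.* Let $(\nu_1,\nu_2)$ be $(\nu,\mathcal D)$ in either order. Let $h\in\mathcal M$ be fair on $\nu_1$ at level $\theta$. Then $|\mathbb E_{\nu_2}[\mathbf 1_zw(h-\theta)]|\le2e_z$.

For Demographic Parity, mix $h$ with $0$ or $1$ on group $z$ until this quantity vanishes. All predictions in the group move in the same direction, so the change in $L_1(\nu_2)$ is at most $2e_z$. Also $|\operatorname{err}_{\nu_1}(h)-\operatorname{err}_{\nu_2}(h)|\le4\sum_ze_z$, and $|r_z^\nu-r_z^{\mathcal D}|\le e_z$. Now apply (4).

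For Equal Opportunity, a damaged group has $|a_z^\nu(\theta)-a_z^{\mathcal D}(\theta)|\le Ce_z$. On any other group, replace $h$ by $(1-q)h+q$, where
$$q=\min\Big\{1,\frac{2e_z}{(1-\theta)P_z^{\nu_2}}\Big\}.$$
The true positive rate on $\nu_2$ is now at least $\theta$, and scaling down makes it exactly $\theta$. Therefore
$$a_z^{\nu_2}(\theta)\le a_z^{\nu_1}(\theta)+e_z+qr_z^{\nu_2}\le a_z^{\nu_1}(\theta)+\frac{Ce_z}{1-\theta}.$$
Sum over $z$ and use (3) and (4). ∎

**Lemma 12 (Quotas after corruption).** *For $\nu\in\{S,S'\}$, we have $V_\nu(\theta_\nu)\le\mathrm{OPT}+C\varepsilon$. Moreover,*
$$|\theta_S-\theta_{S'}|\le C\varepsilon,\qquad\sum_z|a_z-a_z'|\le C\varepsilon.$$

*Proof.* **Value.** On $[\varepsilon,1]$, let $U(u)$ be $V_\nu(1-u)$ minus its minimum, which is attained at $u^*$. Let $Z(s)=\int_\varepsilon^1ue^{-U(u)/s}\,du$. Convexity gives $U((u+u^*)/2)\le U(u)/2$. So the substitution $u\mapsto(u+u^*)/2$ shows that $Z(\varepsilon)\ge Z(2\varepsilon)/4$.

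Under the density of Step 1, this says $\mathbb E\,e^{U/(2\varepsilon)}\le4$. By Jensen's inequality, $U(\bar u)\le\mathbb EU\le3\varepsilon$. Since $\alpha/\varepsilon=\varepsilon$, Lemma 11 gives
$$V_\nu(\theta_\nu)\le\min_{\theta\le1-\varepsilon}V_{\mathcal D}(\theta)+C\varepsilon\le\mathrm{OPT}+C\varepsilon.$$
It also gives
$$\mathrm{OPT}\le V_{\mathcal D}(\theta_\nu)\le\mathrm{OPT}+C\varepsilon.\tag{5}$$

**Level.** Interpolate linearly from $V_S$ to $V_{S'}$. Along this path, the derivative of $\bar u$ is $-\operatorname{Cov}(u,\varphi(u))$, where $\varphi(u)=(V_{S'}-V_S)(1-u)/\varepsilon$. Lemma 11 gives $|\varphi(u)|\le C\varepsilon/u$. So the derivative has absolute value at most
$$C\varepsilon\,\mathbb E\frac{|u-\bar u|}{u}\le C\varepsilon\big(1+\mathbb E[u]\,\mathbb E[1/u]\big).$$
Let $X$ have the same density without the factor $u$, renormalized. Then $\mathbb E[u]\,\mathbb E[1/u]=\mathbb E[X^2]/\mathbb E[X]^2$. A nonnegative random variable with a log-concave density satisfies $\mathbb E[X^2]\le2\mathbb E[X]^2$ (Karlin et al., 1961). Hence $|\theta_S-\theta_{S'}|\le C\varepsilon$.

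**Quotas.** By Lemma 11, it suffices to bound $\sum_z|a_z^{\mathcal D}(\theta_S)-a_z^{\mathcal D}(\theta_{S'})|$. For Demographic Parity this equals $|\theta_S-\theta_{S'}|$. For Equal Opportunity all the differences have the same sign. By (3), their total is at most $|V_{\mathcal D}(\theta_S)-V_{\mathcal D}(\theta_{S'})|+2|\theta_S-\theta_{S'}|$, and (5) applies. ∎

### B.3 Who Is Accepted

*Proof of Theorem 1.* **Stability of $R$.** Proposition 9 with $g=1$ gives $\mathbb E_S|F-F'|\le C\alpha$. Let $R^\circ=\operatorname{clip}((F-t')/\varepsilon)$. Then $\mathbb E_S|R^\circ-R'|\le C\alpha/\varepsilon=C\varepsilon$. The difference $R-R^\circ$ has constant sign on each group, so
$$\mathbb E_S|R-R^\circ|=\sum_z|a_z-\mathbb E_S[\mathbf 1_zR^\circ]|\le\sum_z|a_z-a_z'|+2\alpha+\mathbb E_S|R'-R^\circ|.$$
With Lemma 12, this gives
$$\mathbb E_S|R-R'|\le C\varepsilon.\tag{6}$$

**Quality of $R$.** Fix $\nu\in\{S,S'\}$, and let $h$ attain $V_\nu(\theta_\nu)$. Let $g$ be a union of groups. The classifiers $R$ and $h$ accept the same mass in each group, so $\mathbb E_\nu[g\,t(R-h)]=0$. Pointwise, $(F-t)(R-h)\ge-\varepsilon$. Also $\|t\|\le3$, because $(t+\varepsilon)/(1+\varepsilon)\in\mathcal M$. By Proposition 10 and Lemma 8,
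$$\begin{aligned}\mathbb E_\nu[gy(R-h)]&=\mathbb E_\nu[g(F-t)(R-h)]+\mathbb E_\nu[g(y-F)R]-\mathbb E_\nu[g(y-F)h]\\&\ge-\varepsilon\,\mathbb E_\nu[g]-C\varepsilon^2.\end{aligned}\tag{7}$$
Taking $g=1$ gives $\operatorname{err}_\nu(R)\le\operatorname{err}_\nu(h)+C\varepsilon\le\mathrm{OPT}+C\varepsilon$. Together with (6), this proves the empirical bounds for Demographic Parity.

**Error under Equal Opportunity.** Call $z$ *bad* for $\nu$ if it is damaged or if $T_z<\theta_\nu P_z^\nu-2\varepsilon r_z^\nu$. Damaged groups have total mass $O(\alpha)$. Applying (7) to the union of the groups of the second kind shows that their $\nu$-mass is $O(\varepsilon)$.

On a group that is not bad, $r_z^\nu\le2cP_z^\nu$ implies $T_z\ge\bar\theta P_z^\nu$. So the output there is $\lambda_zR$. It accepts no more mass than $h$, and its true positive mass is smaller by at most $4c\varepsilon P_z^\nu$. Hence the output has error at most $\mathrm{OPT}+C\varepsilon$ on $\nu$.

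**Influence under Equal Opportunity.** The groups that are bad for $S$ or for $S'$ have $S$-mass $O(\varepsilon)$. On any other group,
$$\mathbb E_S[\mathbf 1_z|\lambda_zR-\lambda_z'R'|]\le\mathbb E_S[\mathbf 1_z|R-R'|]+|\lambda_z-\lambda_z'|\,a_z.$$
Here $a_z\le\theta_Sr_z^S\le2c\,\theta_SP_z^S\le2cT_z+4c\varepsilon r_z^S$, and
$$|\lambda_z-\lambda_z'|\,T_z\le|\bar\theta P_z^S-\bar\theta'P_z^{S'}|+|T_z-T_z'|.$$
Summed over $z$, the right side is at most $|\theta_S-\theta_{S'}|+\mathbb E_S|R-R'|+4\alpha\le C\varepsilon$. So the two outputs differ by at most $C\varepsilon$ in $L_1(S)$.

**Generalization.** A $[0,1]$-valued function that is constant on groups is a convex combination of unions of groups. So by (1) and Lemma 8, both outputs and their absolute difference have norm at most $C2^J/\varepsilon$. By Lemma 7, passing from $S$ to $\mathcal D$ costs $O(\alpha^2/\varepsilon)$. Passing from $S'$ to $S$ costs $O(\alpha)$. This proves robustness.

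For the last claim, apply the same transfer to $g\,w(\hat h-\hat\theta)$, which has mean zero on $S'$ for every union of groups $g$. Take $g$ to be the union of the groups where the violation on $\mathcal D$ is positive, and then its complement. ∎

*Proof of Theorem 3(b).* Now take $\varepsilon=\alpha^{1/3}$, and take $n$ large enough that $\zeta\le\varepsilon$. On a sample $\nu$, minimize
$$\Psi_\nu(h)=\operatorname{err}_\nu(h)+\varepsilon\,\mathbb E_\nu[h^2]$$
over the convex set of members of $\mathcal M$ that are fair on $\nu$. Let $h$ and $h'$ be the minimizers for $S$ and $S'$.

The function $\Psi_\nu$ is 3-Lipschitz in $L_1(\nu)$, and $|\Psi_S-\Psi_{S'}|\le2\alpha$. The repair in Lemma 11 turns $h'$ into a mixture $h''$ that is fair on $S$, with $\mathbb E_S|h''-h'|\le2\alpha$. Repairing $h$ in the other direction as well gives
$$\Psi_S(h'')\le\Psi_{S'}(h')+8\alpha\le\Psi_S(h)+16\alpha.$$
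By strong convexity, $\varepsilon\,\mathbb E_S(h''-h)^2\le16\alpha$. Hence $\mathbb E_S|h-h'|\le6\varepsilon$.

Repairing a nearly optimal classifier for $\mathcal D$ and using (4) gives $\operatorname{err}_{S'}(h')\le\mathrm{OPT}+C\varepsilon$. Both $h'$ and $|h-h'|$ have norm $O(1)$, so Lemma 7 transfers these bounds to $\mathcal D$. ∎

## Appendix C. Lower Bound Proofs

In each construction the group is uniform on $[k]$ and independent of the other features $x$ and the label. The hypotheses ignore the group. So each hypothesis is fair, and $\mathrm{OPT}\le\min_{h\in\mathcal H}\operatorname{err}_{\mathcal D}(h)$.

Fix the distribution of $x$, and let $\|\cdot\|_1$ denote its $L_1$ norm. Describe the labels by $p(x)=\mathbb E[2y-1\mid x]$. Let
$$\Phi_p(x)=\mathbb E[2\mathcal A(S)(x,z)-1]\in[-1,1],$$
where the mean is over the clean sample, the group and the learner's randomness.

**Lemma 13.** *If $\mathcal A$ is weakly $(\varepsilon,\beta)$-robust and $\mathbb E_x[p],\mathbb E_x[p']\ge-1/2$, then:*

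(a) $\mathbb E_x[p\,\Phi_p]\ge\max_{h\in\mathcal H}\mathbb E_x[p\,(2h-1)]-2\varepsilon$;

(b) $\|\Phi_p-\Phi_{p'}\|_1\le4\beta\,\lceil\|p-p'\|_1/(2\alpha)\rceil$.

*Proof.* Part (a) restates the error bound. For (b), by subdividing the segment from $p$ to $p'$, we may assume that the two distributions are within total variation distance $\alpha$. The measure $(1-\alpha)\max\{\mathcal D,\mathcal D'\}$ then has mass at most $1$. So oblivious malicious noise can turn both into the same distribution. By Jensen's inequality, $\Phi_p$ and $\Phi_{p'}$ are each within $2\beta$ of the corresponding mean for that distribution. ∎

*Proof of Theorem 2.* Take a single point $x$, and $p=\pm4\varepsilon$. Part (a) gives $\Phi_{4\varepsilon}-\Phi_{-4\varepsilon}\ge1$. Part (b) then gives $1\le4\beta\lceil4\varepsilon/\alpha\rceil\le20\beta\varepsilon/\alpha$. ∎

### C.1 Mixtures

*Proof of Theorem 3(a).* Choose an odd $M$ with $16\varepsilon/\alpha\le M\le18\varepsilon/\alpha$. Give each basis vector $\mathbf e_i\in\mathbb R^M$ mass $\alpha$. Spread the remaining mass, which is at least $1/2$, uniformly over $\{\pm1\}^M$. Let $\mathcal H$ contain $h_v(x)=\mathbf 1[\langle v,x\rangle>0]$ for $v\in\{\pm1\}^M$.

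For $\xi\in\{\pm1\}^M$, let $p(\mathbf e_i)=\xi_i$, and let $p=0$ on the cube. Write $\Phi_\xi$ for $\Phi_p$. Since the outputs are mixtures,
$$\Phi_\xi=\sum_v\pi_v(\xi)(2h_v-1)+\rho(\xi),$$
where $\rho(\xi)\in[-1,1]$ is a constant. Put $\mu(\xi)=\sum_v\pi_v(\xi)v$. Then $\Phi_\xi(\mathbf e_i)=\mu_i(\xi)+\rho(\xi)$, and Lemma 13(a) gives
$$\sum_i\xi_i(\mu_i(\xi)+\rho(\xi))\ge M-2\varepsilon/\alpha\ge7M/8.$$
Average over uniform $\xi$. Since $\mathbb E|\sum_i\xi_i|\le\sqrt M\le M/4$, some $i$ has $\mathbb E[\xi_i\mu_i(\xi)]\ge1/2$. So there are $\xi$ and $\xi'$, differing only in coordinate $i$, with $\mu_i(\xi)-\mu_i(\xi')\ge1$.

For $x$ uniform on the cube, $\mathbb E[x_i\Phi_\xi(x)]=\vartheta\,\mu_i(\xi)$, where $\vartheta=\mathbb E|\sum_jx_j|/M$. Comparing second and fourth moments gives $\vartheta\ge1/\sqrt{3M}$. The label functions for $\xi$ and $\xi'$ are at $L_1$ distance $2\alpha$, so Lemma 13(b) gives
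$$4\beta\ge\|\Phi_\xi-\Phi_{\xi'}\|_1\ge\frac1{2\sqrt{3M}}.$$
Substituting $M\le18\varepsilon/\alpha$ finishes the proof. ∎

### C.2 Polynomial Sample Sizes

We use two classical facts.

- *Gaussian integration by parts.* If $(s,G)$ is a centered Gaussian vector and $f$ is smooth with bounded gradient, then $\mathbb E[sf(G)]=\sum_j\operatorname{Cov}(s,G_j)\,\mathbb E[\partial_jf(G)]$.
- *The two-constants theorem* (Ransford, 1995, Section 4.3). Fix an open rectangle in $\mathbb C$, a closed disc inside it, and a point $v_0$ of the rectangle outside the disc. There is $\omega\in(0,1)$ such that every polynomial bounded in modulus by $A$ on the disc and by $B$ on the rectangle has modulus at most $A^\omega B^{1-\omega}$ at $v_0$.

*Proof of Theorem 4.* We may assume $\beta\ge\alpha$, since a learner with smaller $\beta$ is also weakly $(\varepsilon,\alpha)$-robust, and the conclusion rules that out.

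**Parameters.** Let $H_2$ be the binary entropy, and let $\kappa\in(0,1/4)$. Put
$$N=\Big\lfloor\frac{\log_2(1/\alpha)}{4(H_2(\kappa)+\kappa)}\Big\rfloor,\qquad m=\lfloor\kappa N\rfloor,\qquad M=\sum_{j\le m}\binom Nj.$$
Then $M2^m\le\alpha^{-1/4}$. Choose $\kappa$, depending only on $b$, so small that $(3/4)^N\le\alpha^{b+1}$ for all small $\alpha$. Set
$$\sigma=20\varepsilon\le0.1,\qquad\tau=\frac{\sigma}{10\sqrt{(N+1)M}}.$$
Since $\varepsilon\ge\sqrt\alpha$, we have $\tau2^{-m}\ge\alpha$ for small $\alpha$.

Let $x$ be uniform on $\{\pm1\}^N$. Let $\mathcal H$ be the polynomial threshold functions of degree at most $m$. Its VC dimension is at most $M$. Write $\chi_U(x)=\prod_{j\in U}x_j$, and write $\operatorname{dist}$ for Hamming distance.

**Random labels.** We use independent centered Gaussian fields, each with variance $1$ at every point and independent Fourier coefficients.

- In the field $\xi_0$, the coefficient of $\chi_U$ has variance $(\kappa/2)^{|U|}(1-\kappa/2)^{N-|U|}$. Its covariance is $(1-\kappa)^{\operatorname{dist}(x,x')}$.
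- For each $I\subseteq[N]$ with $|I|\le m$, each $a\in\{\pm1\}^I$ and each $0\le r\le N-|I|$, there is a field $\xi_{I,a,r}$. Its covariance is $\mathbb E_U[\chi_U(x)\chi_U(x')]$, where $U$ is a uniform $r$-subset of $[N]\setminus I$.

Define
$$G(x)=\sigma\xi_0(x)+\tau\sum_{I,a,r}\mathbf 1[x_I=a]\,\xi_{I,a,r}(x),\qquad p=\tfrac12\sin(2G).$$
Since $|p|\le1/2$, Lemma 13 applies to every outcome. The second part of $G(x)$ has variance at most $\sigma^2/100$, and $|p-G|\le\frac23|G|^3$. Hence, at every $x$,
$$\mathbb E|p-\sigma\xi_0|\le0.08\sigma+1.1\sigma^3\le0.1\sigma.\tag{8}$$

**The sensitivity polynomial.** The value $\Phi_p(x)$ is a polynomial in the values of $p$, and hence a smooth function of $G$. Let
$$\Gamma(x,x')=\mathbb E\,\frac{\partial\Phi_p(x)}{\partial G(x')}.$$
Changing $p(x')$ by $s$ moves the law of the sample by at most $n2^{-N}|s|/2$ in total variation. So $|\Gamma(x,x')|\le n2^{-N}$. For a uniform permutation $\pi$ of $[N]$, define
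$$W(v_1,\dots,v_N)=\mathbb E_\pi\mathbb E_x\sum_{x'}\Gamma(x,x')\prod_{j:\,x_j\ne x_j'}v_{\pi(j)},\qquad Q(v)=W(v,\dots,v).$$
The polynomial $W$ is symmetric, is affine in each variable, and has real coefficients.

**The sample size makes $Q$ small near zero.** For $|v|\le1/2$,
$$|Q(v)|\le n2^{-N}(1+|v|)^N\le n(3/4)^N\le\alpha.\tag{9}$$

**Accuracy makes $Q(1-\kappa)$ large.** The part of $\xi_0$ of degree above $m$ has variance $\Pr[\mathrm{Bin}(N,\kappa/2)>m]=o(1)$. The sign of the remaining part is a hypothesis. By (8), its expected correlation with $p$ is at least $(\sqrt{2/\pi}-0.1-o(1))\sigma$.

Apply Lemma 13(a), where $2\varepsilon=0.1\sigma$, and then apply (8) again. This gives $\mathbb E\,\mathbb E_x[\xi_0\Phi_p]\ge\sqrt{2/\pi}-0.3-o(1)\ge1/3$. Gaussian integration by parts identifies the left side as $\sigma Q(1-\kappa)$. Therefore
$$Q(1-\kappa)\ge\frac1{60\varepsilon}.\tag{10}$$

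**Low influence bounds $Q$ on a rectangle.** Let $L=9N\beta/\alpha\ge1$, and let $\mathrm i=\sqrt{-1}$. Fix $(I,a,r)$, and write $j=|I|$ and $\xi=\xi_{I,a,r}$. Obtain $p'$ by replacing $\xi$ with an independent copy. Then $\mathbb E\|p-p'\|_1\le2\tau2^{-j}$. Since $\tau2^{-j}\ge\alpha$, Lemma 13(b) gives
$$\mathbb E\|\Phi_p-\Phi_{p'}\|_1\le8\beta\tau2^{-j}/\alpha.$$
Let $s(x)=\mathrm i^{\operatorname{dist}(x_I,a)}\xi(x)$. It has mean zero and is independent of $p'$. Splitting according to whether $|\xi(x)|\le N$ gives
$$|\mathbb E\,\mathbb E_x[s\Phi_p]|=|\mathbb E\,\mathbb E_x[s(\Phi_p-\Phi_{p'})]|\le\frac{8N\beta\tau2^{-j}}\alpha+2e^{-N^2/2}\le L\tau2^{-j}.$$
The last step uses $2e^{-N^2/2}\le\alpha\le\beta\tau2^{-j}/\alpha$. On the other hand, integration by parts gives
$$\mathbb E\,\mathbb E_x[s\Phi_p]=\tau\,\mathbb E_x\sum_{x':\,x_I'=a}\Gamma(x,x')\,\mathrm i^{\operatorname{dist}(x_I,x_I')}\,\mathbb E_U[\chi_U(x)\chi_U(x')].$$
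Sum over $a$, and average over the sets $I$ of size $j$. The result is $\tau W$, evaluated with $j$ arguments equal to $\mathrm i$, with $r$ arguments equal to $-1$, and with the rest equal to $1$. So $|W|\le L$ whenever at most $m$ arguments equal $\mathrm i$ and the others are $\pm1$.

Because $W$ is affine in each variable, the other arguments may be anywhere in $[-1,1]$. Also, $\mathrm i=\frac{1+\mathrm i}2\cdot1+\frac{1-\mathrm i}2\cdot(-1)$ is an affine combination whose coefficients have total modulus $\sqrt2$. So for any $j$, if $j$ arguments equal $\mathrm i$ and the others lie in $[-1,1]$, then $|W|\le L\,2^{(j-m)_+/2}$.

Let $v=(1-\lambda)\rho+\lambda\mathrm i$, with $\rho\in[-1,1]$ and $0\le\lambda\le\kappa/2$. Expanding every argument of $W(v,\dots,v)$ gives, for large $N$,
$$|Q(v)|\le L\,\mathbb E_{j\sim\mathrm{Bin}(N,\lambda)}2^{(j-m)_+/2}\le L\Big(1+2^{-m/2}\big(1+(\sqrt2-1)\lambda\big)^N\Big)\le2L.$$
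By conjugation,
$$|Q(v)|\le2L\qquad\text{whenever }|\operatorname{Re}v|\le1-\kappa/2\text{ and }|\operatorname{Im}v|\le\kappa/2.\tag{11}$$

**Conclusion.** Apply the two-constants theorem to this rectangle, the disc $|v|\le\kappa/4$ and the point $1-\kappa$. The exponent $\omega$ depends only on $\kappa$. By (9), (10) and (11),
$$\frac1{60\varepsilon}\le\alpha^\omega(2L)^{1-\omega}\le\frac{18N\beta}{\alpha^{1-\omega}}.$$
Since $N=O_b(\log(1/\alpha))$, we get $\varepsilon\beta\ge\alpha^{1-\omega/2}$ for all small $\alpha$. Take $\gamma=\omega/2$. ∎
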